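\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rmq}{Remark}

\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\Mx}{\operatorname{Max}}
\newcommand{\Canon}{\operatorname{Canon}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Maximal Cliques Beat the Cellular Weisfeiler--Leman Test\\ in Quasipolynomial Time, but Matching It Is EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

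\begin{document}
\maketitle

\begin{abstract}
The simplified and factored cellular Weisfeiler--Leman tests (sCWL and fCWL) of Vialle et al.\ remove messages from the CWL test without losing expressivity. They still color every cell, and a clique with $\omega$ nodes has $2^\omega-1$ cells. We show that cells can be removed too. An overlap test (oCWL) that keeps a state only on maximal cells is at least as expressive as CWL on all finite regular cell complexes. On graphs it is strictly more expressive than both fCWL on maximal cliques and CWL on the full clique complex. Given $m$ maximal cliques of size at most $\omega$, with each node in at most $d$ of them, it runs to stability in time $\widetilde O(m)\,(2\omega d)^{\polylog\omega}$. The gain in expressivity is necessary for this speedup. Deciding CWL equivalence itself from the same input is EXPTIME-complete and requires time $2^{\Omega(\omega)}$, with no complexity assumption. We also refute the conjecture that CWL on maximal cliques subsumes the WL test.
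\end{abstract}

\section{Introduction}

Message-passing graph neural networks cannot separate graphs that the Weisfeiler--Leman (WL) test fails to separate \cite{xu,morris}. A common remedy lifts the graph to a simplicial or cell complex and passes messages between cells. The resulting networks are measured by the cellular WL (CWL) test \cite{bodnarS,bodnarC}. The basic lifting is the clique complex, which has one cell for each clique, so its size is exponential in the clique number.

Vialle, Einizade, Malliaros and Giraldo \cite{vialle} reduce this cost in two ways. Their main theorems remove messages. Boundary and co-boundary messages (sCWL) already give the power of CWL, and adding graph neighbors (fCWL) gives at least the power of WL and CWL. They also propose to keep only the nodes and the maximal cliques as cells. Their theorems compare tests on one and the same complex, so they do not say what this second step loses. Even the comparison between CWL on maximal cliques and WL is left as a conjecture.

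This leaves two questions:
($i$) \textit{can a test on maximal cells alone retain the expressivity of CWL on the whole complex, at a cost that is subexponential in the clique size}, and
($ii$) \textit{can it be exactly equivalent to CWL, as sCWL is}?

The first answer is yes. A maximal cell must record which of its neighbors' positions it shares, in addition to the neighbors' colors. This information fits in one coset of a permutation group per cell, and it can be updated without listing faces.

The second answer is no. CWL colors unordered sets, and an unordered set cannot always break the symmetry of the clique containing it. We use this limitation to make CWL simulate an alternating Turing machine. As a result, the weaker test is provably much more expensive than the stronger one in the worst case.

Our contributions are as follows.
\begin{itemize}[leftmargin=0.5cm]\itemsep0em
\item We prove that $t+1$ rounds of oCWL on maximal cells subsume $t$ rounds of full CWL, on every finite regular cell complex (Theorem~\ref{thm:expr}).
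\item On simplicial complexes, we compute the stable oCWL coloring in time quasilinear in the number of maximal cells, times a quasipolynomial local factor. For bounded overlap the time is quasilinear in the input, whatever the clique size (Theorem~\ref{thm:time}).
\item We prove that CWL equivalence of clique complexes, given their maximal cliques, is EXPTIME-complete and takes time $2^{\Theta(\omega)}$ up to polynomial factors (Theorem~\ref{thm:hard}). Every test that subsumes it is at least as hard as graph isomorphism (Proposition~\ref{prop:gi}).
\item We refute the conjecture of \cite{vialle} and place all these tests in a strict hierarchy (Proposition~\ref{prop:conj} and Corollary~\ref{cor:chain}).
\end{itemize}

\section{Related Work}

Bodnar et al.\ \cite{bodnarS,bodnarC} showed that boundary and upper adjacency messages suffice for CWL, and Vialle et al.\ \cite{vialle} replaced the latter by co-boundary messages. The limits and the logic of such schemes are studied in \cite{eitan,akbari}. These works take the list of all cells as given. Color refinement on a node--hyperedge incidence graph, which is what sCWL does on maximal cliques, was characterized by B\"oker \cite{boker}.

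The closest precedent for our update rule is the relational color refinement of Scheidt and Schweikardt \cite{rcr}, extended to higher width by Aivasiliotis et al.\ \cite{krcr}. It colors ordered tuples by their overlap patterns. On a simplicial complex, oCWL amounts to their rule applied to all orderings of all maximal cells, so the idea of refining by overlaps is theirs. Their algorithm is quasilinear for fixed arity, with a factor $2^{O(\omega\log\omega)}$ at arity $\omega$ \cite[Remark~1.4]{krcr}. We avoid listing orderings by using labeling cosets. Schweitzer and Wiebking \cite{sw} and Wiebking \cite{wiebking} developed canonization for such cosets, the latter building on Babai's algorithm \cite{babai} and combining cosets along tree decompositions. We use Wiebking's algorithm as a black box. We iterate it to a fixed point on an arbitrary overlap structure, with a version of Hopcroft's smaller-half technique \cite{hopcroft}.

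For $k$-dimensional WL, equivalence is P-complete at fixed $k$ \cite{grohe} and coNP-hard when $k$ is part of the input \cite{seppelt,lichter}. Recent preprints announce EXPTIME-completeness and unconditional $n^{\Omega(k)}$ bounds \cite{oai1,oai2}. Similar results for existential pebble games are older \cite{kp,berkholz}. Those problems cap the number of nodes held at once. The complex of all $k$-sets has $\binom nk$ maximal cells, so such a cap is not directly available in our setting, and our proof uses none of these results. It does borrow the parity encoding of Cai, F\"urer and Immerman \cite{cfi}, the idea of propagating information through one-way gates \cite{grohe}, and the passage from alternation to unconditional bounds used in \cite{berkholz}.

\section{Preliminaries}

\textbf{Notation.} Graphs are finite and simple, complexes are finite, and $[k]=\{1,\dots,k\}$. We write $\polylog k$ for $O(\log^c(2k))$ with an absolute constant $c$. Upper bounds refer to a word RAM.

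The cells of a regular cell complex are ordered by the face relation $\le$, and $\overline\sigma=\{\tau:\tau\le\sigma\}$. The boundary $\cB(\sigma)$ and the co-boundary $\cC(\sigma)$ consist of the cells immediately below and immediately above $\sigma$. In a simplicial complex the cells are nonempty node sets ordered by inclusion.

\begin{defi}[CWL and sCWL \cite{bodnarC,vialle}]
All cells start with the same color $c^0$. In CWL, $c^{t+1}_\sigma$ records $c^t_\sigma$ and the following multisets:
\begin{itemize}[leftmargin=0.5cm]\itemsep0em
\item the colors $c^t$ in $\cB(\sigma)$, and the colors $c^t$ in $\cC(\sigma)$;
\item upper adjacency: the pairs $(c^t_\tau,c^t_\delta)$ with $\delta\in\cC(\sigma)$ and $\tau\in\cB(\delta)\setminus\{\sigma\}$;
\item lower adjacency: the pairs $(c^t_\tau,c^t_\delta)$ with $\delta\in\cB(\sigma)$ and $\tau\in\cC(\delta)\setminus\{\sigma\}$.
\end{itemize}
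The sCWL test omits both adjacency multisets.
\end{defi}

Every test is run on the disjoint union of its two inputs. It \emph{distinguishes} them if their color histograms differ in some round. A test is \emph{at least as expressive} as another if it distinguishes every pair that the other does.

\begin{defi}[Clique liftings and fCWL \cite{bodnarS,vialle}]
The clique complex $\Cl(G)$ consists of all nonempty cliques of $G$. The maximal clique complex $\Mx(G)$ consists of the nodes and the maximal cliques of size at least two, and the boundary of a clique is its set of nodes. The fCWL test is sCWL in which each node also records the multiset of colors of its neighbors in $G$.
\end{defi}

For a simplicial complex given by its maximal cells, $m$ is their number, $\omega$ their largest size and $N$ the sum of their sizes. Each node lies in at most $d$ maximal cells, and each maximal cell meets at most $\Delta\le\omega d$ maximal cells. For two inputs, these parameters refer to the disjoint union. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:conj}.

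\section{Scaling Cellular Tests with Maximal Cells}

\subsection{Expressivity of Maximal Cells}

We start from the result to be improved.

\begin{thm}[Vialle et al.\ {\cite[Theorems 2 and 3]{vialle}}]\label{thm:source}
sCWL and CWL are equally expressive, and fCWL is at least as expressive as WL and CWL.
\end{thm}

For a maximal cell $C$, let $\cO(C)$ be the set of maximal cells $D$ with $\overline C\cap\overline D\ne\emptyset$. It contains $C$.

\begin{defi}[Overlap CWL (oCWL) test]\label{def:ocwl}
Let $C,C'$ be maximal cells.
\begin{itemize}[leftmargin=0.5cm]\itemsep0em
\item Initialization: the $0$-valid maps are the order isomorphisms $f:\overline C\to\overline{C'}$.
\item Refinement: such an $f$ is $(t+1)$-valid if there are a bijection $D\mapsto D'$ from $\cO(C)$ to $\cO(C')$ and $t$-valid maps $g_D:\overline D\to\overline{D'}$ such that, for every $D$,
\[
f(\overline C\cap\overline D)=\overline{C'}\cap\overline{D'}\qquad\text{and}\qquad g_D=f\ \text{ on }\overline C\cap\overline D .
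\]
\item Colors: $C$ and $C'$ have the same color in round $t$ if there is a $t$-valid map between them. Histograms count maximal cells only. The test stops when the set of valid maps is stable.
\end{itemize}
\end{defi}

In a simplicial complex, a $0$-valid map is just a bijection of node sets. On a graph $G$ we run oCWL on $\Cl(G)$. Its input is then the list of maximal cliques, which is also the input of fCWL on $\Mx(G)$.

\begin{thm}\label{thm:expr}
On finite regular cell complexes, oCWL is at least as expressive as CWL. If CWL distinguishes two complexes in round $t$, then oCWL distinguishes them in round $t+1$.
\end{thm}

For comparison, the simulation of CWL by sCWL in \cite{vialle} uses all cells and two rounds per simulated round.

\subsection{Computing the Overlap Test}

There can be $\omega!$ valid maps between two cliques. Our algorithm stores only a name and a permutation coset for each maximal cell. It changes this state only when the color class or the coset shrinks by at least half.

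\begin{thm}\label{thm:time}
Given the maximal cells of a simplicial complex, the stable oCWL coloring can be computed deterministically in time
\[
m\,\log^2(2m)\cdot(2\omega d)^{\polylog\omega}.
\]
For every fixed $\Delta$ it can be computed in time $O(N+m\log^2(2m))$, with no restriction on $\omega$.
\end{thm}

These bounds cover all rounds together, and the first is at most $N^{\polylog N}$. A single round of sCWL on the same complex visits at least $2^\omega-1$ cells. The second bound covers large cliques with little overlap, the regime that motivates \cite{vialle}.

\begin{rmq}
Theorems~\ref{thm:expr} and~\ref{thm:time} also apply to the simplicial complex generated by a sample of maximal cliques, such as the output of CliqueWalk \cite{vialle}. The comparison is then with CWL on all faces of the sampled cliques.
\end{rmq}

\subsection{The Cost of Matching CWL}

No simplification that preserves expressivity exactly, in the sense of Theorem~\ref{thm:source}, can achieve these running times.

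\begin{thm}\label{thm:hard}
Given two graphs $G,H$ by their lists of maximal cliques, deciding whether CWL distinguishes $\Cl(G)$ and $\Cl(H)$ is EXPTIME-complete. The problem can be solved in time $2^{O(\omega)}N^{O(1)}$. There is a constant $c>0$ such that no deterministic algorithm solves it in time $2^{c\omega}N^{O(1)}$.
\end{thm}

The proof rests on a small observation. The symmetries of a square act on two bits, namely the choice of a diagonal and the choice of a pair of parallel sides. Every set of corners is fixed by a reflection, so it determines at most one of these bits. Four nodes inside a clique can therefore act as a tape square, whose symbol says which bit is determined. This gives exponentially many configurations with polynomially many maximal cliques.

The quasipolynomial factor in Theorem~\ref{thm:time} cannot be made polynomial, for oCWL or any substitute, unless graph isomorphism is in P.

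\begin{prop}\label{prop:gi}
Let $T$ be an isomorphism-invariant test that is at least as expressive as CWL on clique complexes. Graph isomorphism reduces in polynomial time to $T$-equivalence of graphs given by their maximal cliques.
\end{prop}

\subsection{The Resulting Hierarchy}

Vialle et al.\ \cite[Remark 2]{vialle} conjecture that CWL on $\Mx(G)$ subsumes WL. It does not.

\begin{prop}\label{prop:conj}
WL and CWL on maximal clique complexes are incomparable. There are two graphs with $8$ nodes, and two connected graphs with $9$ nodes, that only WL distinguishes.
\end{prop}

Write $T<T'$ if $T'$ is strictly more expressive than $T$, and $T+T'$ for running both tests separately.

\begin{cor}\label{cor:chain}
As tests on graphs,
\[
\mathrm{WL}+(\mathrm{CWL}\text{ on }\Mx)\;<\;\mathrm{fCWL}\text{ on }\Mx\;<\;\mathrm{CWL}\text{ on }\Cl\;<\;\mathrm{oCWL}.
\]
\end{cor}

\subsection{Limitations}

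Our results concern isomorphism tests. We propose no trainable architecture and report no experiments, and the canonization routine we use is of theoretical interest. The maximal cliques are part of the input, and a graph with $n$ nodes can have $3^{n/3}$ of them \cite{moon}. Outside the bounded-overlap regime, oCWL can cost much more than fCWL on maximal cliques. When $\omega$ is small and $d$ is large, listing all faces also gives a better bound than Theorem~\ref{thm:time}. Finally, Theorem~\ref{thm:hard} is a worst-case statement about the stable coloring and does not address a fixed number of rounds.

\section{Conclusion}

Maximal cells and their overlaps suffice to subsume CWL on the whole complex. For clique complexes this gives a strictly stronger test whose running time is quasipolynomial in the list of maximal cliques. Reproducing CWL exactly from the same list takes time exponential in the clique number. It remains open whether the coset messages have a useful learnable counterpart.

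\appendix

\section{Proofs}\label{app:proofs}

Let $\cP_t$ be the set of $t$-valid maps, and write the refinement step as $\cP_{t+1}=\Phi(\cP_t)$. The operator $\Phi$ is monotone. By induction, $\cP_t$ contains the identities and is closed under inverses and composition, so colors are well defined. Taking $D=C$ in Definition~\ref{def:ocwl} forces $D'=C'$ by maximality, and then $g_C=f$. Hence $\cP_{t+1}\subseteq\cP_t$. The stable set is the largest $\cP\subseteq\cP_0$ with $\cP\subseteq\Phi(\cP)$.

\subsection{Proof of Theorem~\ref{thm:expr}}

Call a function on cells, or on pairs $(\sigma,\tau)$ with $\tau\in\cC(\sigma)$, \emph{$t$-invariant} if its value does not change when a $t$-valid map is applied to its arguments. Such a function is also $(t+1)$-invariant. Let $\mu(\sigma)\ge1$ be the number of maximal cells $D\ge\sigma$.

\begin{lem}\label{lem:avg}
Let $t\ge1$.
\begin{enumerate}[label=(\alph*)]\itemsep0em
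\item If a real function $\varphi(\sigma,\tau)$ is $t$-invariant, then $\psi(\sigma)=\sum_{\tau\in\cC(\sigma)}\varphi(\sigma,\tau)$ is $(t+1)$-invariant.
\item If two complexes have equal oCWL histograms in round $t$, then every $t$-invariant real function on cells has the same sum over both.
\end{enumerate}
\end{lem}

\begin{proof}
Let $f:\overline C\to\overline{C'}$ be $(s+1)$-valid for some $s\ge0$, and let $\sigma\le C$. Every maximal cell above $\sigma$ lies in $\cO(C)$. Since $f$ maps $\overline C\cap\overline D$ onto $\overline{C'}\cap\overline{D'}$, we have $D\ge\sigma$ if and only if $D'\ge f(\sigma)$. So $D\mapsto D'$ matches the maximal cells above $\sigma$ with those above $f(\sigma)$, and $g_D(\sigma)=f(\sigma)$ for each of them. In particular, $\mu$ is $1$-invariant.

For (a), write
\[
\psi(\sigma)=\sum_{D\ge\sigma\text{ maximal}}\ \ \sum_{\tau\in\cC(\sigma),\ \tau\le D}\frac{\varphi(\sigma,\tau)}{\mu(\tau)} .
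\]
The $t$-valid map $g_D$ identifies the inner sum for $(\sigma,D)$, term by term, with the inner sum for $(f(\sigma),D')$. For (b), write $\sum_\sigma\varphi(\sigma)=\sum_{C}\sum_{\sigma\le C}\varphi(\sigma)/\mu(\sigma)$, with $C$ maximal. The inner sum depends only on the color of $C$ in round $t$.
\end{proof}

We show by induction that the CWL color $c^t$ is $(t+1)$-invariant.

\textit{Base case.} The color $c^0$ is constant.

\textit{Inductive step.} Assume that $c^t$ is $(t+1)$-invariant. For a color $a$, let $\beta_a(\sigma)$ and $\gamma_a(\sigma)$ count the cells of color $a$ in $\cB(\sigma)$ and in $\cC(\sigma)$. Valid maps preserve boundaries, so $\beta_a$ is $(t+1)$-invariant. By Lemma~\ref{lem:avg}(a), $\gamma_a$ is $(t+2)$-invariant. The pair $(a,b)$ occurs in the upper and lower adjacency multisets of $\sigma$ with multiplicities
\[
\sum_{\delta\in\cC(\sigma)}\mathbf 1[c^t_\delta=b]\bigl(\beta_a(\delta)-\mathbf 1[c^t_\sigma=a]\bigr)
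\quad\text{and}\quad
\sum_{\delta\in\cB(\sigma)}\mathbf 1[c^t_\delta=b]\bigl(\gamma_a(\delta)-\mathbf 1[c^t_\sigma=a]\bigr).
\]
The first is $(t+2)$-invariant by Lemma~\ref{lem:avg}(a), and the second because valid maps preserve boundaries. Hence $c^{t+1}$ is $(t+2)$-invariant.

Now apply Lemma~\ref{lem:avg}(b) to the indicator of each CWL color. Equal oCWL histograms in round $t+1$ give equal CWL histograms in round $t$. \qed

\subsection{Proof of Theorem~\ref{thm:time}}

\textbf{Canonization.} A \emph{labeling} of a set $V$ is a bijection $V\to[|V|]$. A \emph{labeling coset} is a set $\lambda\Gamma=\{\lambda\circ\gamma:\gamma\in\Gamma\}$ with $\Gamma\le\operatorname{Sym}(V)$. It is stored as $\lambda$ and polynomially many generators of $\Gamma$. A bijection $f:V\to V'$ \emph{carries} $\Lambda$ to $\Lambda f^{-1}$. An \emph{object} over $V$ is built from elements of $V$ and labeling cosets by forming sets and tuples.

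We use the following theorem of Wiebking \cite{wiebking}. For an object $X$ over $V$ of input size $L$, one can compute in time $L^{\polylog|V|}$ a labeling coset $\Lambda(X)$ whose group is $\operatorname{Aut}(X)$, in such a way that every isomorphism $X\to X'$ carries $\Lambda(X)$ to $\Lambda(X')$.

We apply it to multisets $M$ of pairs (string, labeling coset on $V$), where isomorphisms must preserve strings. Tag each distinct pair with its string and its multiplicity, sort the distinct tags, and let $X$ be the tuple of the sets of cosets with each tag. The image $\lambda(X)$ is the same for all $\lambda\in\Lambda(X)$. It has a unique string encoding computable in polynomial time, because permutation cosets on an ordered set have canonical generators and representatives \cite{sw}. Let $w$ consist of $|V|$, the tag list and this encoding, and put $\Canon(V,M)=(w,\Lambda(X))$. If two inputs give $(w,\Lambda)$ and $(w',\Lambda')$, then
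\begin{equation}\label{eq:canon}
\begin{gathered}
M\cong M'\iff w=w',\\
f\text{ is an isomorphism }M\to M'\iff w=w'\text{ and $f$ carries $\Lambda$ to $\Lambda'$.}
\end{gathered}
\end{equation}

\textbf{States.} We regard valid maps as bijections of node sets. Each maximal cell $C$ holds an integer name $a_C$ and a labeling coset $\Lambda_C$. The states \emph{represent} $\cP_t$ if the names define the colors of round $t$ and
\[
f:C\to C'\text{ lies in }\cP_t\iff a_C=a_{C'}\text{ and $f$ carries $\Lambda_C$ to $\Lambda_{C'}$}.
\]
There are then exactly $|\Lambda_C|$ valid maps from $C$ to each cell of its color. To represent $\cP_0$, take $a_C=|C|$ and the coset of all labelings.

\textbf{Messages.} Suppose the states represent $\cP_t$. Let $D\in\cO(C)$ and $S=C\cap D$. Let $E_S$ be the coset of labelings of $D$ that map $S$ onto $[|S|]$, and compute
\[
(w,\Theta)=\Canon\bigl(D,\ \{((0,a_D),\Lambda_D),\ ((1,|S|),E_S)\}\bigr).
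\]
The isomorphisms between two such inputs are the maps $g:D\to D'$ in $\cP_t$ with $g(S)=S'$. In particular, all $\theta\in\Theta$ map $S$ onto the same set $I$. Let $\iota:I\to[|S|]$ be the increasing bijection. The message from $D$ to $C$ is $(w,\Xi)$, where
\[
\Xi=\{\text{labelings $\lambda$ of $C$}:\ \lambda|_S=\iota\circ\theta|_S\text{ for some }\theta\in\Theta\}.
\]
This is a labeling coset. Its group is the restriction to $S$ of the group of $\Theta$, times $\operatorname{Sym}(C\setminus S)$.

\begin{lem}\label{lem:msg}
Let $(w,\Xi)$ and $(w',\Xi')$ be the messages from $D$ to $C$ and from $D'$ to $C'$. For a bijection $f:C\to C'$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]\itemsep0em
\item $f(S)=S'$, and $f|_S$ extends to a map $D\to D'$ in $\cP_t$;
\item $w=w'$, and $f$ carries $\Xi$ to $\Xi'$.
\end{enumerate}
\end{lem}

\begin{proof}
If $g$ is an extension as in (i), then \eqref{eq:canon} gives $w=w'$ and $\Theta'g=\Theta$. Hence $I=I'$, and restricting to $S$ gives $\Xi'f=\Xi$.

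Assume (ii). Since $w=w'$, there is an isomorphism $g_0$ between the two inputs. So $\Theta=\Theta'g_0$, $I=I'$ and $|S|=|S'|$. Take $\lambda\in\Xi$ and $\lambda'\in\Xi'$ with $\lambda=\lambda'f$. Comparing the preimages of $[|S|]$ gives $f(S)=S'$. Moreover, $\theta|_S=\theta'f|_S$ for some $\theta\in\Theta$ and $\theta'\in\Theta'$. Then $\theta'^{-1}\theta$ extends $f|_S$. It is $g_0$ followed by an automorphism of the second input, so it lies in $\cP_t$.
\end{proof}

Define the \emph{update} $(w_C,\Lambda_C^*)$ of $C$ as $\Canon$ of the multiset of messages to $C$. By Lemma~\ref{lem:msg}, a bijection is $(t+1)$-valid exactly when it is an isomorphism between these multisets. By \eqref{eq:canon}, the updates represent $\cP_{t+1}$ once the strings $w_C$ are replaced by names. An update depends only on the states in $\cO(C)$ and costs $(2\omega\Delta)^{\polylog\omega}$. Its string has $(\omega\Delta)^{O(1)}$ words.

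\textbf{Lazy refinement.} In each round, split every color class into buckets according to $w_C$, and choose a largest bucket. If its cells satisfy $|\Lambda_C^*|=|\Lambda_C|$, they keep their old states. Every remaining bucket gets a fresh name, and its cells adopt $\Lambda_C^*$.

The new states represent $\cP_{t+1}$. Indeed, between two cells of a retained bucket, the $(t+1)$-valid maps form a subset of the $t$-valid maps of the same cardinality, so the two sets are equal. When no state changes, $\cP_{t+1}=\cP_t$ and we stop.

Whenever $C$ changes state, either the size of its color class or $|\Lambda_C|$ drops by a factor of at least two. Neither ever increases. So $C$ changes state at most $\log_2m+\log_2\omega!$ times.

Call $C$ \emph{active} in the first round, and in any later round that follows a change of state in $\cO(C)$. Only active cells need a new update. The inactive cells of a class all come from the bucket retained in the previous round, so they share one string and have unchanged coset size. It therefore suffices to process the classes that have an active cell. In each, we sort the active cells together with one inactive representative, and we keep class sizes in counters. Any other inactive cell is touched only if it changes state.

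Each change of state activates at most $\Delta$ cells, so there are $O(m\Delta(\log(2m)+\omega\log\omega))$ activations in total. Each costs one update and, amortized, $O(\log(2m))$ string comparisons. The sets $\cO(C)$ and the intersections are computed once from the node--cell incidence lists, in time $m(2\omega d)^{O(1)}$. Since $\Delta\le\omega d$, the first bound follows.

\textbf{Bounded overlap.} Call two nodes \emph{twins} if they lie in the same maximal cells. For fixed $\Delta$, radix sorting finds the twin classes in time $O(N)$. Replace each class by one node weighted by its size, and require $0$-valid maps to preserve weights. The algorithm is unchanged, except that the initial name encodes the sorted list of weights and the initial coset consists of the labelings that sort them.

This does not change the stable colors. Every $1$-valid map of the original complex sends twin classes to twin classes, and the maps induced by stable maps form a set $\cP$ with $\cP\subseteq\Phi(\cP)$. Conversely, the set of all lifts of stable weighted maps has the same property: each $C\cap D$ is a union of twin classes, so a lift of $g_D$ can be chosen to agree there with any given lift of $f$.

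After the replacement, every maximal cell has at most $2^\Delta$ nodes. The first bound then becomes $O(m\log^2(2m))$. \qed

\subsection{Two Lemmas on Stable Colors}

By Theorem~\ref{thm:source}, we may work with sCWL in place of CWL. From now on, the \emph{color} of a cell of a clique complex is its stable sCWL color.

\begin{lem}\label{lem:faces}
In a simplicial complex, the color of $\sigma$ determines $|\sigma|$, the multiset of colors of all cells contained in $\sigma$, and the multiset of colors of all cells containing $\sigma$.
\end{lem}

\begin{proof}
The size of the boundary determines $|\sigma|$. By stability and induction on $k$, the color of $\sigma$ determines the number of chains of $k$ boundary steps from $\sigma$ that end in a given color. Each face with $k$ fewer nodes ends exactly $k!$ such chains. The same argument applies to co-boundary steps.
\end{proof}

An \emph{ear} on a clique $W$ of a base graph is a new node whose neighborhood is exactly $W$. A \emph{base cell} is a clique that contains no ear.

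\begin{lem}\label{lem:ears}
Consider graphs obtained from base graphs of minimum degree at least $8$ by adding ears on cliques of size at most $7$. The color of a cell determines whether it is a base cell and, if so, the number of ears on it.
\end{lem}

\begin{proof}
Ears are recognized by their degree, so Lemma~\ref{lem:faces} recognizes the cells that contain one. The ears on a base cell $W$ correspond to the cells of $\cC(W)$ that contain an ear and have empty co-boundary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Listing the at most $m2^\omega$ cells and running sCWL gives the upper bound and membership in EXPTIME. For hardness we pass from alternating machines to a closure problem, then to linear equations, and then to graphs.

\subsubsection*{Step 1: from machines to triple systems}

\begin{defi}
A \textbf{triple system} has a set $J$ of positions, a set of control variables $u$ with domains $I(u)\subseteq J$, and a family of three-element sets of control variables, called triples, such that:
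\begin{enumerate}[label=(T\arabic*)]\itemsep0em
\item each position lies in zero or two of the three domains of any triple;
\item two distinct triples share at most one variable, every variable lies in a triple, and any set of variables that pairwise share a triple lies in one triple.
\end{enumerate}
Some variables are \textbf{constants}. A constant $u$ has $|I(u)|\le3$ and a set $K_u\subseteq\{0,1\}^{I(u)}$ consisting of one word or of two complementary words. One non-constant variable $t$ with empty domain is the \textbf{goal}.
\end{defi}

Given sets $R_u\subseteq\{0,1\}^{I(u)}$, say that $u$ is \emph{known at} $x\in\{0,1\}^J$ if $x|_{I(u)}\in R_u$. The family $(R_u)$ is \emph{closed} if $K_u\subseteq R_u$ for all constants and no triple has exactly two variables known at any $x$. It is \emph{tight} if $R_u=K_u$ for all constants. For a variable with empty domain, $R_u$ is either empty or consists of the empty word.

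Fix an alternating Turing machine with one binary tape of length $s\ge3$, on which the input is initially encoded. We may assume that every non-halting configuration has two successors, possibly equal, and that exactly one halting configuration is accepting. We call that configuration final.

\begin{lem}\label{lem:triples}
From an input one can construct, in time polynomial in $s$, a triple system with $|J|=3s-2$ and the following properties. If the machine accepts, then every closed family has $R_t\ne\emptyset$. Otherwise some tight closed family has $R_t=\emptyset$.
\end{lem}

\begin{proof}
The \emph{mode} of a configuration consists of its state, its head position and the parity of its tape. Let $A_q$ be the set of tapes of the accepting configurations of mode $q$. All words in $A_q$ have the same parity. We will repeatedly use that two words of equal parity cannot differ in exactly one place.

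Take a non-halting mode $q_0$ with head position $i$, and a scanned symbol $a_0$. These determine the modes $q_1,q_2$ of the two successors and the symbols $a_1,a_2$ that they write. If $q_0$ is universal, form one \emph{gate} with data $(q_j,a_j)_{j=0,1,2}$. If it is existential, form two gates, each of which lists one of the successors twice. For a gate, put $h=s-1$ and
\[
Q_j=\{z\in\{0,1\}^h:\ \text{inserting $a_j$ into $z$ at place $i$ gives a word of }A_{q_j}\}.
\]
All words in $Q_0\cup Q_1\cup Q_2$ have the same parity. For a universal gate $Q_0=Q_1\cap Q_2$, and for an existential gate $Q_1=Q_2\subseteq Q_0$. In both cases,
\begin{equation}\label{eq:two}
\text{no word lies in exactly two of }Q_0,Q_1,Q_2 .
\end{equation}

The positions are those of a main tape $M$ of length $s$ and of two auxiliary tapes $T^1,T^2$ of length $h$. We now define the variables and triples together with an \emph{intended family} $R$, and we check that it is closed. In the intended family $R_u=K_u$ for every constant. Each mode $q$ is a variable with domain $M$ and $R_q=A_q$. All other variables, including each constant, are fresh. For a gate, let $M'_1,\dots,M'_h$ be the positions of $M$ other than $M_i$, in order.

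\begin{enumerate}[label=(\alph*),leftmargin=0.7cm]
\item \textit{Erasing the scanned symbol.} For $j=0,1,2$, add $r_j$ with domain $M'$ and $R_{r_j}=Q_j$. Form a triple from $q_j$, $r_j$ and a constant on $\{M_i\}$ with word $a_j$. If the constant is known, then $q_j$ is known exactly when $r_j$ is. If $q_j$ and $r_j$ are known at $x$, parity forces $x(M_i)=a_j$.

\item \textit{Moving.} For $j=1,2$ and $0\le k\le h$, let $u_{j,k}$ have domain $T^j_{\le k}\cup M'_{>k}$, with $u_{j,0}=r_j$. Its intended set is $Q_j$, read in index order. For $k\ge1$, form a triple from $u_{j,k-1}$, $u_{j,k}$ and a constant on $\{M'_k,T^j_k\}$ with words $00,11$. If the constant is known, the other two variables read the same word. If those two are known, parity forces $x(M'_k)=x(T^j_k)$.

\item \textit{Pairing.} Add $w_0$ with domain $T^1\cup T^2$ and intended set
\[
\Omega=(Q_1\times Q_2)\cup\{(z,z):z\in Q_0\}.
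\]
Form the triple $\{u_{1,h},u_{2,h},w_0\}$. If the first two are known, so is $w_0$. If $(z,z')\in\Omega$, then \eqref{eq:two} shows that $z\in Q_1$ exactly when $z'\in Q_2$.

\item \textit{Merging.} For $1\le k\le h$, let $w_k$ have domain $M'_{\le k}\cup T^1_{>k}\cup T^2_{>k}$ and intended set
\[
\{(z_{\le k},\,z_{>k},\,z'_{>k}):\ (z,z')\in\Omega,\ z_{\le k}=z'_{\le k}\}.
\]
For $k=h$ this set is $(Q_1\cap Q_2)\cup Q_0=Q_0$, and we identify $w_h$ with $r_0$. Form a triple from $w_{k-1}$, $w_k$ and a constant on $\{M'_k,T^1_k,T^2_k\}$ with words $000,111$. If the constant is known, then $w_{k-1}$ is known exactly when $w_k$ is. If both of these are known, their witnessing pairs in $\Omega$ agree outside place $k$. By parity the pairs are equal, so the constant is known.
\end{enumerate}

Finally, add a chain for each of the initial and final configurations. For a configuration with mode $q$ and tape $p$, put $v_0=q$. For $k\in[s]$, let $v_k$ have domain $M_{>k}$ and intended set $\{z:p_1\cdots p_kz\in A_q\}$. Form a triple from $v_{k-1}$, $v_k$ and a constant on $\{M_k\}$ with word $p_k$. Closedness follows as in (a). In the final chain, declare $v_s$ a constant with the empty word. In the initial chain, let $v_s$ be the goal $t$. Discard modes that occur in no triple.

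Property (T1) holds by inspection. The triples of a gate form a tree whose three ends are attached to modes and are at mutual distance at least four, and the two chains are pendant. So the hypergraph of triples has no cycle of length two or three, which gives (T2).

The intended family is tight and closed, and it has $R_t=\emptyset$ if the machine rejects. Now let $R$ be any closed family. The final chain puts the final tape in the set of its mode. Suppose that, for some gate and some word $z$, the successor tapes lie in $R_{q_1}$ and $R_{q_2}$. By (a), $z$ lies in $R_{r_1}$ and in $R_{r_2}$. Apply (b), (c) and (d) at an $x$ that has $z$ on each of $M',T^1,T^2$. This gives $z\in R_{r_0}$, and (a) puts the predecessor tape in $R_{q_0}$. By induction on acceptance, $A_q\subseteq R_q$ for every mode variable $q$. If the machine accepts, the initial chain then gives $R_t\neq\emptyset$.
\end{proof}

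\subsubsection*{Step 2: from triple systems to linear equations}

Enlarge the system by a cycle through the goal. Put $t_0=t$. Add variables $t_1,t_2,t_3$ and constants $k_0,\dots,k_3$, all with empty domain, and the triples $\{t_j,t_{j+1},k_j\}$ for $j\in\mathbb Z_4$. Properties (T1) and (T2) persist. Call $\{t_0,t_1,k_0\}$ the \emph{twisted} triple.

Introduce two \emph{tape variables} $y_{i,0},y_{i,1}$ for each $i\in J$. The system $L_1$ over $\F$ has the equations
\[
\sum_{u\in e}u=b_e\quad\text{for each triple }e,
\qquad\qquad
u+\sum_{i\in I(u)}y_{i,p_i}=0\quad\text{for each constant $u$ and }p\in K_u,
\]
where $b_e=1$ for the twisted triple and $b_e=0$ otherwise. The system $L_0$ has the same left sides, and all its right sides are zero. Distinct equations of a system have distinct supports.

For $x\in\{0,1\}^J$ put $Y(x)=\{y_{i,x_i}:i\in J\}$ and $\hat u_x=u+\sum_{i\in I(u)}y_{i,x_i}$. By (T1), every triple $e$ satisfies
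\begin{equation}\label{eq:hats}
\sum_{u\in e}\hat u_x=\sum_{u\in e}u .
\end{equation}
A set of variables is \emph{admissible} if it is contained in some $e\cup Y(x)$. The supports of the equations are admissible.

\begin{defi}
A \textbf{strategy} assigns to each admissible set $Z$ a nonempty set $\cS(Z)\subseteq\F^Z$ such that:
\begin{itemize}[leftmargin=0.5cm]\itemsep0em
\item for $Z'\subseteq Z$, the projection of $\cS(Z)$ to $Z'$ equals $\cS(Z')$;
\item if $Z$ is the support of an equation of $L_1$, then every member of $\cS(Z)$ satisfies that equation.
\end{itemize}
An assignment to an arbitrary set of variables is \textbf{safe} if its restriction to each admissible subset $Z$ lies in $\cS(Z)$.
\end{defi}

For a constant $u$, put $Z_u=\{u\}\cup\{y_{i,0},y_{i,1}:i\in I(u)\}$.

\begin{lem}\label{lem:strategy}
If the machine accepts, there is no strategy. If it rejects, there is a strategy with the following additional property:
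\begin{enumerate}[label=$(*)$]
\item for each constant $u$, every safe assignment to an admissible subset of $Z_u$ extends to a safe assignment to $Z_u$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose $\cS$ is a strategy. Let $R_u$ consist of the words $p$ for which the form $u+\sum_{i\in I(u)}y_{i,p_i}$ vanishes on all safe assignments to its support. Then $K_u\subseteq R_u$ for all constants. Evaluating \eqref{eq:hats} on $\cS(e\cup Y(x))$ shows that no untwisted triple has exactly two known variables. If the machine accepts, Lemma~\ref{lem:triples} therefore shows that $t_0$ is zero in all safe assignments. The three untwisted triples of the cycle give the same for $t_3$, $t_2$ and $t_1$ in turn. It also holds for the constant $k_0$. This contradicts $t_0+t_1+k_0=1$.

Suppose the machine rejects. Take a tight closed family with $R_t=\emptyset$, and extend it by $R_{t_j}=\emptyset$ and $R_{k_j}=K_{k_j}$. At every $x$, a triple has zero, one or three known variables, and the twisted triple has exactly one. Let $A(e,x)$ be the set of assignments to $e\cup Y(x)$ that satisfy the equation of $e$, and satisfy $\hat u_x=0$ for each $u\in e$ known at $x$. We compute two projections of this set.

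\textit{Keeping at most one control variable.} Use $Y(x)$ and the three forms $\hat u_x$ as coordinates. The variables in $Y(x)$ are free. The three forms sum to $b_e$, and the known ones vanish. Either all three are known and $b_e=0$, or at least two are unknown. Hence $A(e,x)$ is nonempty and projects onto all of $\F^{Y(x)}$. Its projection to $\{u\}\cup Y(x)$ is defined by $\hat u_x=0$ if $u$ is known at $x$, and is unconstrained otherwise. These projections do not depend on $e$.

\textit{Forgetting one tape variable.} We claim that the projection that forgets $y_{i,x_i}$ is defined by the equation of $e$, together with $\hat u_x=0$ for the known $u\in e$ with $i\notin I(u)$. These conditions are necessary. They are clearly sufficient if $i$ lies in no domain of $e$. Otherwise $i$ lies in exactly two domains, say those of $v$ and $w$. If at most one of $v,w$ is known, a suitable value of $y_{i,x_i}$ satisfies the remaining condition, if there is one. If both are known, so is the third variable, and $b_e=0$. Then \eqref{eq:hats} gives $\hat v_x=\hat w_x$, so one value of $y_{i,x_i}$ makes both vanish. This proves the claim. The description obtained does not depend on $x_i$.

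Let $Z$ be contained in both $e\cup Y(x)$ and $e'\cup Y(x')$. Change $x$ into $x'$ one position at a time. No tape variable of a changed position lies in $Z$, so the projection to $Z$ is preserved by the second computation. If $e\ne e'$, then $Z$ contains at most one control variable by (T2), and the first computation lets us change $e$ into $e'$. Thus $A(e,x)$ and $A(e',x')$ have the same projection to $Z$. Call it $\cS(Z)$. These sets are nonempty and compatible with projections. They satisfy the triple equations by definition. They satisfy the equation for $(u,p)$ because $u$ is known at any $x$ extending $p$. So $\cS$ is a strategy.

It remains to prove $(*)$. By tightness and the first computation, an assignment to a subset of $Z_u$ is safe exactly when it satisfies those equations of the constant $u$ whose support it covers. There are at most two such equations, and they have no tape variable in common. Let a safe assignment to an admissible $Z\subseteq Z_u$ be given. If $u\notin Z$, then by admissibility at most one of the equations has all its tape variables in $Z$. Choose $u$ to satisfy that equation, if there is one. Every equation not yet covered now has an unassigned tape variable of its own, so it can be satisfied too.
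\end{proof}

\subsubsection*{Step 3: from linear equations to graphs}

\textbf{The base graph.} The nodes are divided into \emph{parts}. There is a block $\{i\}\times\mathbb Z_4$ for each $i\in J$, and a pair $\{u^0,u^1\}$ for each control variable $u$. Every block node is adjacent to all other base nodes. Two nodes $u^a$ and $v^{a'}$ are adjacent when $u\ne v$ and $u,v$ share a triple.

A base cell $\sigma$ \emph{reads} certain variables and gives them values:
\begin{itemize}[leftmargin=0.5cm]\itemsep0em
\item if $u^a\in\sigma$, it reads $u$ with value $a$;
\item if it meets block $i$ in $\{v\}$, $\{v,v+2\}$ or $\mathbb Z_4\setminus\{v\}$, it reads $y_{i,0}$ with value $v\bmod2$;
\item if it meets block $i$ in $\{v,v+1\}$, it reads $y_{i,1}$ with value $v\bmod 2$.
\end{itemize}
Nothing is read from an empty or full block. The set $Z(\sigma)$ of variables read is admissible by (T2). Call $\sigma$ \emph{plain} if it meets each block in $\emptyset$, a set $\{v\}$ or a set $\{v,v+1\}$. Every nonempty admissible set is $Z(\sigma)$ for some plain $\sigma$.

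Let $\Gamma$ be the group generated by the swaps $u^0\leftrightarrow u^1$ and by the maps $v\mapsto c\pm v$ on individual blocks. It acts on the base graph and preserves parts, plainness and $Z(\sigma)$. Each $g\in\Gamma$ adds a fixed vector $\delta(g)$ to the values read. A swap flips $u$. On $(y_{i,0},y_{i,1})$, the rotation $v\mapsto c+v$ adds $(c,c)$ and the reflection $v\mapsto c-v$ adds $(c,c+1)$, modulo two.

\begin{lem}\label{lem:stab}
Let $\sigma$ be a base cell and $g\in\Gamma$. Every assignment to all variables that agrees with $\delta(g)$ on $Z(\sigma)$ equals $\delta(g')$ for some $g'\in\Gamma$ with $g'\sigma=g\sigma$.
\end{lem}

\begin{proof}
Since $\delta$ is a homomorphism, it suffices to flip each unread variable alone while fixing $\sigma$. For a control variable, use its swap. The sets $\{v\}$, $\{v,v+2\}$ and $\mathbb Z_4\setminus\{v\}$ are fixed by the reflection with $c=2v$, which flips only $y_{i,1}$. The set $\{v,v+1\}$ is fixed by the reflection with $c=2v+1$, which flips only $y_{i,0}$. Empty and full blocks are fixed by both kinds of reflection.
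\end{proof}

\textbf{The ears.} Number the parts $1,2,\dots$. For $b\in\{0,1\}$, obtain $G_b$ by adding the following \emph{kinds} of ears to the base graph. With each kind we specify a set of variables, its \emph{zone}.
\begin{itemize}[leftmargin=0.5cm]\itemsep0em
\item For part number $j$, put $2j$ ears on each of its nodes. The zone is $\{u\}$ for the pair of $u$, and $\{y_{i,0}\}$ for block $i$.
\item For block $i$, put one ear on each of its two diagonals $\{v,v+2\}$. The zone is $\{y_{i,0}\}$.
\item For an equation of $L_b$, put one ear on each plain cell that reads exactly its support, with values that satisfy it. The zone is $e$ for the equation of a triple $e$, and $Z_u$ for an equation of a constant $u$.
\end{itemize}
If an ear lies on $W$, then every face of $W$ reads only variables in the zone of that ear. Also $|W|\le7$, and base degrees are at least $4|J|-1\ge8$, so Lemma~\ref{lem:ears} applies.

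The graph $G_b$ has eight maximal cliques of size $4|J|+3$ for each triple, and one further maximal clique for each ear. They can be listed in time polynomial in $s$, and $\omega\le12s$.

\begin{lem}\label{lem:graphs}
sCWL distinguishes $\Cl(G_0)$ and $\Cl(G_1)$ if and only if the machine accepts.
\end{lem}

\begin{proof}
\textit{Equal histograms give a strategy.} A node of part $j$ carries $2j$ or $2j+1$ ears, and the diagonals are the only pairs within a block that carry an ear. By Lemmas~\ref{lem:faces} and~\ref{lem:ears}, the color of a cell therefore determines whether it is a plain base cell and, if so, which variables it reads.

For a nonempty admissible $Z$, consider the pairs of equally colored plain cells $\sigma$ of $G_0$ and $\sigma'$ of $G_1$ that read $Z$. Let $\cS(Z)$ be the set of differences of their value vectors. It is nonempty because the histograms agree. Let $\cS(\emptyset)$ consist of the empty assignment.

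For nonempty $Z'\subseteq Z$, each of $\sigma,\sigma'$ has a unique face that reads $Z'$. These faces have equal colors by Lemma~\ref{lem:faces}, so $\cS(Z)$ projects into $\cS(Z')$. Conversely, take an equally colored plain pair that reads $Z'$, and extend its first cell to a plain cell that reads $Z$. By Lemma~\ref{lem:faces}, the second cell lies in a cell of the same color. That cell is plain, reads $Z$, and keeps the values on $Z'$. So the projection is onto.

If $Z$ is the support of an equation, a plain cell that reads $Z$ carries an odd number of ears exactly when it satisfies that equation. So $\sigma$ satisfies it in $L_0$ exactly when $\sigma'$ satisfies it in $L_1$. Over $\F$, this means that the difference of their values satisfies it in $L_1$. Hence $\cS$ is a strategy, and the machine rejects by Lemma~\ref{lem:strategy}.

\textit{Rejection gives equal histograms.} Take the strategy of Lemma~\ref{lem:strategy}. Call $g\in\Gamma$ \emph{safe on} a set $Z$ if $\delta(g)|_Z$ is safe. Every safe assignment to an admissible subset of a zone extends safely to the whole zone. For the zones $Z_u$ this is $(*)$, and all other zones are admissible.

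If $g$ is safe on the zone of a kind, then $W\mapsto gW$ induces a bijection $o\mapsto go$ from the ears of that kind in $G_0$ to those in $G_1$. Here we number the ears of one kind on the same set and preserve the numbers. For an equation, the bijection exists because adding a solution of its $L_1$ version maps the solutions of its $L_0$ version onto those of its $L_1$ version.

Relate cells of $\Cl(G_0)$ to cells of $\Cl(G_1)$ as follows:
\begin{itemize}[leftmargin=0.5cm]\itemsep0em
\item a base cell $\sigma$ is related to $g\sigma$ whenever $g$ is safe on $Z(\sigma)$;
\item a cell $\sigma\cup\{o\}$, where $o$ is an ear and $\sigma$ may be empty, is related to $g\sigma\cup\{go\}$ whenever $g$ is safe on the zone of $o$.
\end{itemize}
We claim that the boundaries of two related cells can be matched bijectively in related pairs, and likewise their co-boundaries.

If the cell contains an ear $o$ on $W$, then all its boundary and co-boundary cells lie inside $W\cup\{o\}$, and $g$ itself gives both matchings. The base face $\sigma$, if nonempty, is related to $g\sigma$ because $Z(\sigma)$ lies in the zone.

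Now take related base cells $\sigma$ and $g\sigma$. Group the base cells $\tau$ in the boundary, and separately those in the co-boundary, by the set $Z'=Z(\tau)$. For each $Z'$, the strategy provides a member of $\cS(Z')$ that agrees with $\delta(g)$ on $Z(\sigma)\cap Z'$. By Lemma~\ref{lem:stab}, some $g'$ with $g'\sigma=g\sigma$ is safe on $Z'$. It maps this group bijectively onto the corresponding group at $g\sigma$, in related pairs.

Group the remaining co-boundary cells $\sigma\cup\{o\}$ by the kind of $o$. If $Z(\sigma)$ is not contained in the zone, the group is empty on both sides. Otherwise extend $\delta(g)|_{Z(\sigma)}$ safely to the zone. Lemma~\ref{lem:stab} gives a $g'$ that is safe on the zone and has $g'\sigma=g\sigma$, and this $g'$ matches the two groups. This proves the claim.

By induction on rounds, related cells have the same sCWL color. Related pairs exist, because the sets $\cS(Z)$ are nonempty and $\delta$ is surjective. Both complexes are connected under the boundary relation, so they have the same set of stable colors. Counting the incidences between two adjacent colors in both directions shows that the ratio of their class sizes is the same in both complexes. The histograms are therefore proportional. The two complexes have the same base and the same number of ears of each degree, so they have equally many cells. Hence the histograms are equal.
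\end{proof}

\subsubsection*{Step 4: conclusion}

Chandra, Kozen and Stockmeyer \cite{cks} proved that deterministic time $2^{O(s)}$ equals alternating space $O(s)$ when $s$ is at least logarithmic. With polynomial $s$, Lemma~\ref{lem:graphs} gives a polynomial-time reduction from every language in EXPTIME.

By the time hierarchy theorem \cite{hs}, some language is decidable in time $2^{O(n)}$ but not in time $O(2^{2n})$. It has an alternating machine in our normal form with $s\le\kappa n$ for a constant $\kappa$. The reduction produces instances with $\omega\le12\kappa n$ and $N=n^{O(1)}$. A Turing machine running in time $2^{c\omega}N^{O(1)}$ with $c=1/(12\kappa)$ would decide the language in time $2^nn^{O(1)}$, a contradiction. The polynomial overhead of simulating a RAM changes only the constant $c$. \qed

\subsection{Proof of Proposition~\ref{prop:gi}}

Let $F$ be a graph on $[k]$ with $k\ge3$. Start from the complete graph on $[k]\times[2k]$, and call $\{i\}\times[2k]$ row $i$. Put one ear on every pair within a row, and two ears on every pair whose rows are adjacent in $F$. The resulting graph $G_F$ has $O(k^4)$ maximal cliques, namely the base and the ear triangles. If $F\cong F'$, then $G_F\cong G_{F'}$. It remains to show that $F\cong F'$ whenever $F'$ also has $k$ nodes and the two clique complexes have equal histograms.

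For a base cell $\sigma$, let $\alpha(\sigma)$ and $\eta(\sigma)$ count its pairs that carry one ear and two ears, respectively. Both are determined by the color of $\sigma$, by Lemmas~\ref{lem:faces} and~\ref{lem:ears}. Choose $\sigma$ in $G_F$ with exactly $2i$ nodes in row $i$, for every $i$. Choose $\sigma'$ in $G_{F'}$ of the same color.

Deleting a node from a row that currently has $r$ nodes lowers $\alpha$ by $r-1$. Comparing boundaries, we see that exactly $2i$ nodes of $\sigma'$ lie in rows that meet $\sigma'$ in $2i$ nodes. So we can renumber $F'$ so that $\sigma'$ also has $2i$ nodes in row $i$. Since $\eta(\sigma-a)$ depends only on the row of $a$, the same comparison gives $\eta(\sigma-a)=\eta(\sigma'-a')$ whenever $a$ and $a'$ have the same row number.

Fix $i\ne j$, and take $a,b\in\sigma$ in rows $i,j$. Choose $a'$ and then $b'$ so that $\sigma'-a'$ and $\sigma'-a'-b'$ have the colors of $\sigma-a$ and $\sigma-a-b$. Then $a'$ lies in row $i$. Deleting $b'$ lowers $\alpha$ by the odd number $2j-1$, whereas a second deletion from row $i$ would lower it by $2i-2$. So $b'$ lies in row $j$. The quantity
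\[
\eta(\sigma)-\eta(\sigma-a)-\eta(\sigma-b)+\eta(\sigma-a-b)
\]
is $1$ if $ij$ is an edge of $F$, and $0$ otherwise. Each term equals its primed counterpart, so $F=F'$ after the renumbering. \qed

\section{The Conjecture and the Hierarchy}\label{app:conj}

We use the following standard criterion. Suppose the cells of two inputs are partitioned into classes, each class has equal size in both inputs, and the number of neighbors of each type in each class depends only on the class of the cell. By induction on rounds, colors are constant on classes, so the test does not distinguish the inputs. For CWL it suffices to check boundaries and co-boundaries, since these counts determine both adjacency multisets. As in the statement of the conjecture in \cite{vialle}, CWL on $\Mx(G)$ is thus color refinement on the node--clique incidence graph.

Let $\mathrm{Ring}(a_1,a_2,a_3,a_4)$ have four base nodes $v_1,\dots,v_4$, indexed cyclically. Whenever $a_i>0$, join $v_i$ to $v_{i+1}$ and put $a_i$ ears on this edge. The \emph{cone} over a graph adds one node adjacent to all others.

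\subsection{Proof of Proposition~\ref{prop:conj}}

Let $A=\mathrm{Ring}(1,1,1,1)$ and $B=\mathrm{Ring}(2,0,2,0)$. In both graphs the maximal cliques are four triangles, each with two base nodes and one ear. Each base node lies in two triangles, and each ear lies in one. By the criterion, CWL does not distinguish $\Mx(A)$ and $\Mx(B)$. But $A$ has $12$ edges and $B$ has $10$, so WL distinguishes them.

Taking cones adds the apex to every maximal clique. The criterion applies again, with the apex in a class of its own, and the cones have $20$ and $18$ edges. This connected pair on nine nodes lies in the range for which the exhaustive search in \cite{vialle} reports no counterexample, so it also corrects that report.

In the other direction, WL does not distinguish the six-cycle $P$ from the union $Q$ of two triangles, and these have six and two maximal cliques. \qed

\subsection{Proof of Corollary~\ref{cor:chain}}

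\textbf{First inequality.} Theorem~\ref{thm:source} gives the inclusion. For strictness, take
\[
G=\operatorname{cone}(A\sqcup P)\sqcup\operatorname{cone}(B\sqcup Q),\qquad
H=\operatorname{cone}(A\sqcup Q)\sqcup\operatorname{cone}(B\sqcup P).
\]
By the criterion, exchanging $P$ and $Q$ is invisible to WL, and exchanging $A$ and $B$ is invisible to CWL on maximal cliques. Either exchange turns $G$ into $H$. In $G$, some node lies in ten maximal cliques and has a neighbor of degree five. In $H$, no node does. So fCWL distinguishes them.

\textbf{Second inequality.} Restrict the stable coloring of the clique complexes to nodes and maximal cliques. Colors determine size and maximality. By Lemma~\ref{lem:faces}, they determine the node--clique incidence counts for each color. The color of a node also determines the multiset of colors of its graph neighbors, through its incident edges. So equal CWL histograms on $\Cl$ give a partition that satisfies the criterion for fCWL.

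For strictness, compare $\mathrm{Ring}(2,2,2,2)$ with $\mathrm{Ring}(1,3,1,3)$. In both, every base node lies in four triangles and has two base neighbors and four ear neighbors. The classes of base nodes, ears and triangles satisfy the criterion for fCWL. Only the second graph has an edge in three triangles, which CWL on $\Cl$ detects.

\textbf{Third inequality.} Theorem~\ref{thm:expr} gives the inclusion. If the two tests were equally expressive, Theorem~\ref{thm:time} would solve the EXPTIME-complete problem of Theorem~\ref{thm:hard} in quasipolynomial time. This contradicts the time hierarchy theorem. \qed

\end{document}
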